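\documentclass[letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Saddle Point Approximations and the Shape of the Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction by conditional normalized maximum likelihood (CNML) in an exponential family is known to be Bayesian precisely when the conjugated family has an exact renormalized saddle point approximation. In dimension 1 this leaves three families. We obtain explicit answers in every dimension for regular families with no mass on a supporting hyperplane, which includes all regular families with a Lebesgue density. If CNML is Bayesian and the parameter space contains no line, then the prior is the volume of the polar body of the parameter space. If the parameter space is a polyhedron, then CNML is Bayesian if and only if the family belongs to an explicit Gamma-Gaussian class. If the convex support is an orthant, only independent Gamma variables remain. Among all regular families with polyhedral parameter space, CNML, Bayesian inference and frequentist likelihood regions agree only for products of Gaussian location families and Gamma families.
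\end{abstract}

\section{Introduction}

We study how to predict $x_{m+1}^n=x_{m+1},\dots,x_n$ from an initial sequence $x^m$. The number $n$ is called the \emph{horizon}. The models are iid with density $p_\theta(x)=\exp(\theta\cdot x-A(\theta))$ with respect to a measure $\lambda$ on $\R^d$ that is not concentrated on a hyperplane. The family is always assumed to be \emph{regular}, which means that the parameter space $\Theta=\{A<\infty\}$ is open and non-empty. Let $A^*$ be the convex conjugate of $A$, let $A''$ be the Hesse matrix, and put
\[
D(\theta,x)=A(\theta)+A^*(x)-\theta\cdot x,\qquad J=(\det A'')^{1/2}.
\]
A sequence $x^n$ with average $\bar x$ has maximized likelihood $e^{nA^*(\bar x)}$, and the likelihood ratio of $\theta$ is $e^{-nD(\theta,\bar x)}$.

A frequentist may report the region $\{\theta\mid D(\theta,\bar x)\le r\}$ with its coverage probability. A Bayesian chooses a prior measure $\pi$, possibly improper, and predicts with the density of $x_{m+1}^n$ that is proportional to $\int p_\theta(x^n)\dd\pi(\theta)$. \emph{Jeffreys' prior} is $J\dd\theta$. The minimum description length approach leads to the \emph{CNML predictor} \cite{Grunwald,Rissanen}, whose density is proportional to $e^{nA^*(\bar x)}$. A predictor is \emph{defined} when its normalizing constant is finite and positive.

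The main theorem of Harremo\"es \cite[Thm.~4]{Harremoes} says that CNML is Bayesian at all horizons if and only if the \emph{conjugated family}, with cumulant generating function $A^*$, has an exact renormalized saddle point approximation. It leaves open which families satisfy this condition when $d>1$. We weaken the hypothesis of that theorem (Theorem~\ref{thm:equiv}), determine the prior from the parameter space (Theorem~\ref{thm:prior}), and solve the polyhedral case in every dimension (Theorems~\ref{thm:main} and~\ref{thm:freq}).

The proofs pass through functions that need not be cumulant generating functions. A \emph{potential} is a closed convex function $A$ with open non-empty domain $\Theta$, on which it is real analytic with $A''\succ0$. Let $M$ be the interior of the domain of $A^*$. Then $\nabla A$ is a diffeomorphism of $\Theta$ onto $M$ with inverse $\hat\theta=\nabla A^*$ \cite[Thm.~26.5]{Rockafellar}, and for $x\in M$ the sets $\{D(\cdot,x)\le r\}$ are compact. We call $A$ \emph{biregular} if the domain of $A^*$ is also open, so that $A^*$ is a potential. Two potentials are \emph{equivalent} if they differ by an affine change of $\theta$ and addition of an affine function. For families this amounts to an affine transformation of the data.

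\begin{rem}\label{rem:bi}
For a regular family $\bar M$ is the convex support of $\lambda$ \cite[Ch.~9]{BN}. The family is biregular if and only if every supporting hyperplane $H$ of $\bar M$ is a null set. Indeed, if $\lambda(H)=0$, then moving $\theta$ to infinity along the outer normal shows that $A^*=\infty$ on $H$. If $\lambda(H)>0$, then $A^*$ is finite at the mean of $P_\theta(\cdot\mid H)$ by Jensen's inequality.
\end{rem}

We call a potential, and the corresponding family, \emph{exact} if for each $t>0$ the integral
\[
C_t=\int_\Theta e^{-tD(\theta,x)}J(\theta)\dd\theta
\]
does not depend on $x\in M$, and $t_0=\inf\{t>0\mid C_t<\infty\}$ is finite. For $t>t_0$ let $Q_{t,x}$ have density $e^{-tD(\cdot,x)}J/C_t$. This is Jeffreys' posterior for sample size $t$. The law of $D(\cdot,x)$ under $Q_{t,x}$ does not depend on $x$, and for $x+u\in M$ we have
\begin{equation}\label{eq:mgf}
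\int e^{tu\cdot\theta}\dd Q_{t,x}(\theta)=e^{t(A^*(x+u)-A^*(x))}.
\end{equation}
Thus the posteriors are the laws of averages in the conjugated family, and they equal their renormalized saddle point approximations. This is the condition in \cite{Harremoes}.

We write $\tau$ for the circumference of the unit circle. The letters $c$ and $K$ denote positive constants that may change between occurrences.

\section{Main results}

We first observe that the Laplace expansion loses no information.

\begin{lem}\label{lem:laplace}
Let $A$ be a potential, $x\in M$, and $g>0$ analytic on $\Theta$. Then $V(r)=\int_{D(\theta,x)\le r}g\dd\theta$ equals $r^{d/2}$ times a positive analytic function on $[0,\infty)$. It is determined by the asymptotic expansion of $\int_0^1e^{-tr}\dd V(r)$ for $t\to\infty$.
\end{lem}
\begin{IEEEproof}
For a unit vector $\omega$ the map
\[
u\mapsto\operatorname{sign}(u)\,D(\hat\theta(x)+u\omega,x)^{1/2}
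\]
is analytic, has positive derivative, and has range $\R$. Its inverse $\rho(s,\omega)$ is jointly analytic, and $\rho(-s,-\omega)=-\rho(s,\omega)$. For $s\ge0$,
\[
V(s^2)=\int_{S^{d-1}}\int_0^{\rho(s,\omega)}g(\hat\theta(x)+u\omega)\,u^{d-1}\dd u\dd\omega .
\]
The right side is $s^d$ times a positive even analytic function on $\R$. By Watson's lemma the expansion determines the Taylor coefficients of this function at $0$.
\end{IEEEproof}

The symmetry argument that opens the next proof comes from \cite{Bartlett} and \cite[Lem.~2]{Harremoes}.

\begin{lem}\label{lem:bayes}
Consider a regular family, a prior $\pi$, a number $m\ge1$ and a set $\mathcal G$ with $\lambda^m(\mathcal G)>0$. Assume that for infinitely many horizons the CNML predictor and the Bayesian predictor are defined and equal after every $x^m\in\mathcal G$. Then $\pi$ is proportional to Jeffreys' prior and $A$ is exact.
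\end{lem}
\begin{IEEEproof}
Let $n\ge2m$ run through these horizons, and put $R_n(x)=\int e^{-nD(\theta,x)}\dd\pi(\theta)$. For $x^m\in\mathcal G$ and almost every continuation, $R_n(\bar x)$ is the ratio of the two normalizing constants, which depends only on $x^m$. Exchanging two blocks of length $m$ shows that this ratio is almost everywhere on $\mathcal G$ a constant $K_n$. Hence $R_n(\bar x)=K_n$ almost everywhere on the event $\mathcal G_n$ that one of the $\lfloor n/m\rfloor$ consecutive blocks lies in $\mathcal G$. We have $P_\theta(\mathcal G_n)\to1$. By the law of large numbers, every $x\in M$ is therefore a limit of points $\xi_n$ with $R_n(\xi_n)=K_n$. In particular $R_{n_1}(\xi)<\infty$ for some $n_1$ and some $\xi\in M$, so $\pi$ is locally finite.

Let $W\subset M$ be compact and let $\Theta_1\subset\Theta$ be a compact neighborhood of $\hat\theta(W)$. For small $\epsilon$ each $x\in W$ equals $\epsilon\xi+(1-\epsilon)x'$ with $x'$ in a fixed compact subset of $M$. This gives $D(\theta,x)\ge\epsilon D(\theta,\xi)-K$. By convexity we also have $D\ge\delta>0$ on $(\Theta\setminus\Theta_1)\times W$. Thus, uniformly on $W$,
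\begin{equation}\label{eq:tail}
\int_{\Theta\setminus\Theta_1}e^{-nD(\theta,x)}\dd\pi(\theta)=O(e^{-n\delta}).
\end{equation}
Let $f\ge0$ be continuous with support in $W$. For every locally finite measure $\rho$ on $\Theta$,
\begin{multline*}
\int_{\mathcal G_n}f(\bar x)e^{nA^*(\bar x)}\int_{\Theta_1}e^{-nD(\theta,\bar x)}\dd\rho\dd\lambda^n\\
=\int_{\Theta_1}E_\theta[f(\bar X)1_{\mathcal G_n}]\dd\rho\to\int f(\nabla A)\dd\rho .
\end{multline*}
Put $Z_n=\int_{\mathcal G_n}f(\bar x)e^{nA^*(\bar x)}\dd\lambda^n$. Taking $\rho$ to be Jeffreys' prior and using Laplace's method gives $(\tau/n)^{d/2}Z_n\to\int f(\nabla A)J\dd\theta$. Taking $\rho=\pi$ and using (\ref{eq:tail}) gives $K_nZ_n\to\int f(\nabla A)\dd\pi$. The ratio of these limits does not depend on $f$, so we may assume that $\pi$ is Jeffreys' prior.

By (\ref{eq:tail}), $(n/\tau)^{d/2}R_n(x)$ now has a locally uniform expansion $\sum_ja_j(x)n^{-j}$ with continuous coefficients and $a_0=1$. Take $\xi_n\to x$ and $\xi_n'\to x'$ as above. If $a_0,\dots,a_{j-1}$ are constant, then $a_j(\xi_n)-a_j(\xi_n')=O(1/n)$, so $a_j$ is constant too. By Lemma~\ref{lem:laplace} the image of $J\dd\theta$ under $D(\cdot,x)$ does not depend on $x$. Since $C_{n_1}<\infty$, $A$ is exact.
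\end{IEEEproof}

Next we replace integration over parameters by Lebesgue integration over data. The gain is that the integrand becomes log-concave and the integral converges for every $t>0$.

\begin{lem}\label{lem:dual}
A biregular potential is exact if and only if there are constants $c_t$ such that
\begin{equation}\label{eq:dual}
\int_Me^{-tD(\theta,x)}\dd x=c_tJ(\theta),\qquad t>0,\ \theta\in\Theta .
\end{equation}
In this case $B=\ln J$ satisfies $0\preceq B''\preceq KA''$ on $\Theta$.
\end{lem}
\begin{IEEEproof}
We first derive the inequalities from (\ref{eq:dual}). It says that $c_te^{tA+B}$ is a Laplace transform, so $tA+B$ is convex for all $t>0$, and $B$ is convex. Every log-concave probability density $q$ on $\R^d$ satisfies
\begin{equation}\label{eq:iso}
\kappa_d^{-1}\le\sup q\cdot(\det\operatorname{Cov}q)^{1/2}\le\kappa_d
\end{equation}
with $\kappa_d$ depending only on $d$ \cite[Thm.~5.14]{LV}. The density $e^{-D(\theta,\cdot)}/(c_1J(\theta))$ has maximum $1/(c_1J)$ and covariance $A''+B''$. Hence $\det(A''+B'')\le K\det A''$, and $B''\preceq KA''$.

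Identify $\Theta$ and $M$ through $\nabla A$. For smooth $f$ with compact support there are locally uniform expansions
\begin{align*}
\int e^{-tD}fJ\dd\theta&\sim(\tau/t)^{d/2}\,T(t)f,\\
\int e^{-tD}f\dd x&\sim(\tau/t)^{d/2}J\cdot S(t)f .
\end{align*}
Here $T(t)$ and $S(t)$ are formal series in $1/t$ whose coefficients are differential operators and whose leading term is the identity. The same series apply for positive $t$ and for imaginary $t$ \cite[Sec.~7.7]{Hormander}.

For $s>0$ put $u_s(x)=\int e^{is(\theta\cdot x-A(\theta))}fJ\dd\theta$. Fourier inversion gives
\[
f(\theta)J(\theta)=(s/\tau)^d\int e^{is(A(\theta)-\theta\cdot x)}u_s(x)\dd x .
\]
Outside a compact neighborhood of $\nabla A(\supp f)$ in $M$, integration by parts gives $u_s(x)=O((s+s|x|)^{-N})$ for every $N$. On the neighborhood we insert the first expansion with $t=is$, and evaluate each term by the second with $t=-is$. The prefactors cancel, and we obtain $S(-t)T(t)=\mathrm{Id}$.

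The operators are local, so the identity applies to $f=1$. Since $S(-t)$ is injective on formal series, $T(t)1$ has constant coefficients if and only if $S(t)1$ has. By Lemma~\ref{lem:laplace} applied to $A$, the first property says that the image of $J\dd\theta$ under $D(\cdot,x)$ is independent of $x$. By the same lemma applied to $A^*$, the second is equivalent to (\ref{eq:dual}). The integrals in (\ref{eq:dual}) converge because $D$ grows at least linearly in each variable. Finally, $B''\preceq KA''$ gives $B\le K'(D(\cdot,x)+1)$, so (\ref{eq:dual}) implies $t_0<\infty$.
\end{IEEEproof}

\begin{thm}\label{thm:equiv}
For a regular family the following conditions are equivalent:
\begin{enumerate}
\item[(i)] For some prior, CNML is Bayesian at infinitely many horizons after a set of initial sequences of positive measure, as in Lemma~\ref{lem:bayes}.
\item[(ii)] For all large $m$ and all $n>m$, CNML equals prediction with Jeffreys' prior after every $x^m$ with finite maximized likelihood.
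\item[(iii)] The family is exact.
\end{enumerate}
For a biregular family they are also equivalent to (\ref{eq:dual}).
\end{thm}
\begin{IEEEproof}
For large $m$ the average of $x^m$ lies in $M$ with positive probability, so (ii) implies (i). By the lemmas it remains to prove that (iii) implies (ii). For $n>t_0$ the identity $\int e^{n(\theta\cdot x-A)}J\dd\theta=C_ne^{nA^*(x)}$ extends from $M$ to $\bar M$, because the logarithms of both sides are closed convex functions. So for $m>t_0$ Jeffreys' predictor is defined after the sequences in (ii), and its density is proportional to $e^{nA^*(\bar x)}$.
\end{IEEEproof}

To get further we let the sample size be complex. A \emph{Pick function} is a holomorphic function on the upper half-plane with non-negative imaginary part.

\begin{lem}\label{lem:pick}
Let $A$ be exact, $x_0=\nabla A(\theta_0)$ and $v\in\R^d$. Then $q_v(\zeta)=D(\theta_0,x_0+\zeta v)/\zeta$ continues from a neighborhood of $0$ to a Pick function. For $t>t_0$, the characteristic function of $\theta-\theta_0$ under $Q_{t,x_0}$ is
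\begin{equation}\label{eq:chi}
\chi_t(v)=\exp\left(iq_v(i/t)\right).
\end{equation}
If $A$ is biregular, then $D(\theta_0+\zeta v,x_0)/\zeta$ also continues to a Pick function.
\end{lem}
\begin{IEEEproof}
Let $q$ be either function. For $t>t_0$ and small real $\zeta$,
\[
\int e^{t(\zeta\ell-E)}\dd\rho=\gamma(t)g(\zeta)e^{t\zeta q(\zeta)},\quad\gamma(t)=\int e^{-tE}\dd\rho .
\]
In the first case this is (\ref{eq:mgf}) with $\mathrm d\rho=J\dd\theta$, $E=D(\cdot,x_0)$, $\ell=v\cdot(\theta-\theta_0)$ and $g=1$. In the second it is (\ref{eq:dual}) with $\mathrm d\rho=\mathrm dx$, $E=D(\theta_0,\cdot)$, $\ell=v\cdot(x-x_0)$ and $g(\zeta)=J(\theta_0+\zeta v)/J(\theta_0)$.

For small $\delta$, both sides are holomorphic functions of $(t,w)=(t,t\zeta)$ on the connected set given by $\re t>t_0$, $|w|<\delta|t|$ and $|\re w|<\delta\re t$. So they agree there. For $s>0$ and $\im\zeta>0$ put $t=is/\zeta$ and
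\[
h_s(\zeta)=\gamma(t)^{-1}\int e^{is\ell-tE}\dd\rho .
\]
Let $O$ be an open convex set that meets the disc $|\zeta|<\delta$ and has compact closure in the upper half-plane. For $\zeta\in O$ and $s\to\infty$, the point $t$ tends to infinity in a closed subsector of the right half-plane. There $\gamma(t)\sim ct^{-d/2}$ by Lemma~\ref{lem:laplace} and Watson's lemma. Hence for all large $s$ the function $h_s$ is holomorphic on $O$, with $|h_s|\le\gamma(\re t)/|\gamma(t)|\le K$. It equals $ge^{isq}$ where $|\zeta|<\delta$.

For every $a>0$, the logarithmic derivative of $h_{s+a}/h_s$ divided by $ia$ is a meromorphic continuation of $q'$ to $O$. Its poles are simple, with residues in $(ia)^{-1}\mathbb Z$. The continuation does not depend on $a$, so there are no poles. Thus $q$ continues to $O$, and $h_{s+a}=h_se^{iaq}$. This stays bounded for $a\to\infty$, so $\im q\ge0$. The sets $O$ exhaust the half-plane. Formula (\ref{eq:chi}) holds for large $t$, and then for all $t>t_0$ by analytic continuation.
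\end{IEEEproof}

Let $\Omega\subset\R^p$ be an open convex set that contains no line, and let $h_\Omega$ be its support function. For $\beta\in\Omega$ put
\[
\varphi_\Omega(\beta)=\int_{\R^p}e^{\beta\cdot y-h_\Omega(y)}\dd y .
\]
This is $p!$ times the volume of the polar body of $\Omega-\beta$. It is finite and positive, and it tends to infinity at $\partial\Omega$. For $p=0$ we put $\varphi_\Omega=1$.

In suitable linear coordinates $\Theta=\Theta_0\times\R^k$, where $\Theta_0\subset\R^p$ contains no line. We then write $\theta=(\beta,b)$ and $x=(y,z)$.

\begin{thm}\label{thm:prior}
A biregular exact potential has the form
\begin{equation}\label{eq:quad}
A(\beta,b)=A_0(\beta)+\tfrac12(b-\mu(\beta))\cdot L(\beta)^{-1}(b-\mu(\beta))
\end{equation}
with $L(\beta)\succ0$, and Jeffreys' prior is
\begin{equation}\label{eq:prior}
J(\beta,b)=c\,\varphi_{\Theta_0}(\beta)\det L(\beta)^{-1/2}.
\end{equation}
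For every $z\in\R^k$ the function $A_z=A_0-z\cdot\mu-\frac12z\cdot Lz$ is a biregular exact potential on $\Theta_0$ with the same $t_0$, and $\det A_z''$ does not depend on $z$. If $\Theta$ contains no line, then $J=c\varphi_\Theta$, and $B=\ln J$ satisfies
\begin{equation}\label{eq:compare}
K^{-1}B''\preceq A''\preceq KB''\quad\text{on }\Theta .
\end{equation}
\end{thm}
\begin{IEEEproof}
First let $k=0$. After adding an affine function we may assume $A\ge0$. By (\ref{eq:dual}),
\[
\int e^{\theta\cdot y-tA^*(y/t)}\dd y=t^dc_tJ(\theta)e^{tA(\theta)}.
\]
For $t\downarrow0$ the function $tA^*(y/t)=\sup_{\theta\in\Theta}(\theta\cdot y-tA(\theta))$ increases to $h_\Theta(y)$. Dominated convergence gives $J=c\varphi_\Theta$. The log-concave density $e^{\theta\cdot y-h_\Theta(y)}/\varphi_\Theta(\theta)$ has supremum $1/\varphi_\Theta$ and covariance $B''$. So (\ref{eq:iso}) gives $\det B''\ge c\det A''$. Together with $B''\preceq KA''$ this proves (\ref{eq:compare}).

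Now let $\Theta$ contain the line $\theta_0+\R v$. The Pick function $D(\theta_0+\zeta v,x_0)/\zeta$ is then real and analytic on all of $\R$. The measure in its Nevanlinna representation vanishes, so the function is linear. Hence $A$ is quadratic in $b$, which is (\ref{eq:quad}). It follows that $J^2$ is a polynomial in $b$. Since $\ln J$ is convex and has at most logarithmic growth in $b$, it does not depend on $b$.

We have $A_z(\beta)=\min_b(A(\beta,b)-z\cdot b)$. Thus $A_z''$ is a Schur complement of $A''$, and $\det A_z''=J^2\det L$. The conjugate $A_z^*=A^*(\cdot,z)$ has an open non-empty domain. Its divergence $D_z$ satisfies
\begin{multline}\label{eq:split}
D(\theta,x)=D_z(\beta,y)\\
+\tfrac12(b-\mu-Lz)\cdot L^{-1}(b-\mu-Lz).
\end{multline}
The sublevel sets of $D_z(\cdot,y)$ are projections of compact sets, so $A_z$ is closed and is a biregular potential. Integration over $b$ shows that $A_z$ is exact with constants $(t/\tau)^{k/2}C_t$. The case $k=0$, applied to $A_0$, gives (\ref{eq:prior}).
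\end{IEEEproof}

\begin{lem}\label{lem:boundary}
Let $A$ be exact with $t_0>0$, and let $x\in M$. For $t\downarrow t_0$ the laws $Q_{t,x}$ converge weakly to a law $Q_{t_0,x}$ on $\partial\Theta$. The average of two independent variables with this law has law $Q_{2t_0,x}$.
\end{lem}
\begin{IEEEproof}
Formula (\ref{eq:chi}) defines $\chi_t(v)$ as a holomorphic function on $\re t>0$ with $|\chi_t|\le1$. It is continuous in $v$ for real $t>t_0$, and hence for every $t$ by Vitali's theorem. L\'evy's continuity theorem gives the weak limit. The statement about averages holds for $t>t_0$ by (\ref{eq:mgf}) and passes to the limit.

Let $f\ge0$ be smooth and non-zero with compact support in $\Theta$. Write $f(\theta)=\int\check f(v)e^{iv\cdot(\theta-\hat\theta(x))}\dd v$. For $t>t_0$,
\[
\int fe^{-tD}J\dd\theta=C_t\int\check f(v)\chi_t(v)\dd v .
\]
Both integrals are holomorphic on $\re t>0$, so $C_t$ continues meromorphically to this half-plane. The abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Ch.~II, Thm.~5b]{Widder}. So $t_0$ is a pole and $C_t\to\infty$ for $t\downarrow t_0$. Hence $\int f\dd Q_{t_0,x}=0$ for every such $f$.
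\end{IEEEproof}

We can now state the classification. The conjugated family is called \emph{infinitely divisible} if $tA^*$ is a cumulant generating function on $M$ for every $t>0$. Convergence of convex sets means Hausdorff convergence of their closures within every large ball.

\begin{thm}\label{thm:main}
For a biregular exact potential in any dimension the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $\bar\Theta$ is a polyhedron.
\item[(b)] Some sequence of invertible affine images of $\Theta_0$ converges to a polyhedron with interior points and without lines.
\item[(c)] The conjugated family is infinitely divisible.
\item[(d)] $t_0=0$.
\item[(e)] $A$ is equivalent to the \emph{Gamma-Gaussian potential}
\begin{equation}\label{eq:normal}
-\sum_{j=1}^p\alpha_j\ln\beta_j+\frac12\,b\cdot\Bigl(L_0+\sum_{j=1}^p\beta_jL_j\Bigr)^{-1}b
\end{equation}
on $(0,\infty)^p\times\R^k$, where $\alpha_j>0$ and $L_0,\dots,L_p$ are positive semi-definite matrices with positive definite sum.
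\end{enumerate}
Every function (\ref{eq:normal}) is a biregular exact potential. Consequently, for a biregular family with polyhedral parameter space, CNML is Bayesian if and only if (e) holds.
\end{thm}
\begin{IEEEproof}
Clearly (e) implies (a), and (a) implies (b). By (\ref{eq:mgf}), (d) implies (c).

Assume (c) and $t_0>0$. Then (\ref{eq:mgf}) defines $Q_{t,x}$ for all $t>0$. By convergence of moment generating functions this agrees with Lemma~\ref{lem:boundary} at $t_0$. With $s=t_0/(d+1)$, the law $Q_{t_0,x}$ is that of an average of $d+1$ independent variables with law $Q_{s,x}$. So the support of $Q_{s,x}$ lies in $\bar\Theta$. It contains $d+1$ affinely independent points, as the covariance is positive definite. Their average lies both in $\Theta$ and in the support of $Q_{t_0,x}$, which contradicts Lemma~\ref{lem:boundary}. Thus (c) implies (d).

Assume (b) and $t_0>0$. Let the images $\Omega_j$ converge to $\bar\Omega$, with $\Omega$ open and convex, and fix $\beta_0\in\Omega$. Transport $A_0$ to $\Omega_j$, and let $Q_t^j$ be its posteriors with maximum likelihood estimate $\beta_0$. The law of the divergence and the constant in (\ref{eq:compare}) are affine invariants, so they do not depend on $j$.

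Let $E_j$ and $E$ be $\ln\varphi_{\Omega_j}$ and $\ln\varphi_\Omega$ minus their tangent planes at $\beta_0$. The polar bodies converge, so $E_j\to E$ pointwise on $\Omega$, and locally uniformly by convexity. The sublevel sets of $E$ are compact in $\Omega$. Therefore $\{E_j\le r\}\subset\{E\le r+1\}$ for large $j$. By (\ref{eq:compare}), $E_j$ is at most $K$ times the divergence. It follows that the laws $Q^j_{2t_0}$ are tight and that their limit points are concentrated on $\Omega$.

Tightness of the average of two iid variables implies tightness of the variables, so the laws $Q^j_{t_0}$ have a limit point. By Lemma~\ref{lem:boundary} it is concentrated on $\partial\Omega$, so it gives positive mass to one of the finitely many facets. The average of two independent copies gives positive mass to the same facet. This is a contradiction, so (b) implies (d).

Sections~\ref{sec:gamma} and~\ref{sec:gg} prove that (d) implies (e), and that (\ref{eq:normal}) is biregular and exact.
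\end{IEEEproof}

Condition (b) shows that a single polyhedral corner of $\Theta_0$ suffices, since we may dilate about the corner. It also gives a criterion in terms of the data alone.

\begin{cor}\label{cor:support}
Assume that CNML is Bayesian for a biregular family whose convex support contains no line. If the convex support has a polyhedral recession cone, then the family is Gamma-Gaussian. If the convex support is a polyhedron, then the family is an affine image of a product of $d$ Gamma families.
\end{cor}
\begin{IEEEproof}
By (\ref{eq:compare}), $A_0$ is at most $K\ln\varphi_{\Theta_0}$ plus an affine function. Since $\varphi_{\Theta_0}$ does not increase in a recession direction of $\Theta_0$, the function $A_0$ grows at most linearly in such directions. The recession cone $P$ of $\bar\Theta_0$ therefore equals the domain of the recession function of $A_0$. By \cite[Thm.~13.3, Cor.~14.2.1]{Rockafellar}, $P$ is the polar of the recession cone of the slice $\{y\mid(y,0)\in\bar M\}$. The latter cone is polyhedral and contains no line, so $P$ is polyhedral with interior points. Since $\Theta_0/s\to P$ for $s\to\infty$, condition (b) holds.

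For (\ref{eq:normal}), $M$ is given by $y_j<-\frac12z\cdot L_jz$, $j=1,\dots,p$; see Section~\ref{sec:gg}. This set is polyhedral only if $L_1=\dots=L_p=0$, and then it contains a line unless $k=0$.
\end{IEEEproof}

In dimension 1 the renormalized saddle point approximation is exact only for the Gaussian, Gamma and inverse Gaussian families \cite{Daniels,BJ}. The corresponding list for prediction is due to Bartlett et al.\ \cite{Bartlett}. These proofs solve ordinary differential equations. In higher dimensions, examples come from reproductive families \cite{BB83,BJ} and from their combination through regression structures \cite{BB88}. The posteriors of (\ref{eq:normal}) are combinations of that kind, so the new part of Theorem~\ref{thm:main} is that there are no others. The existence of conjugated families is studied by Letac \cite{Letac}.

Several tools are borrowed. The method of stationary phase was used to relate exact Fourier transforms to Legendre transforms in \cite{EKP}. For a cone, $\varphi_\Omega$ is the Koszul--Vinberg characteristic function \cite{Vinberg}, and in general $\ln\varphi_\Omega$ is the universal barrier of \cite{NN}. The link between its Hesse determinant and (\ref{eq:iso}) appears in Klartag's work \cite{Klartag}. Lemma~\ref{lem:boundary} is modeled on the familiar passage from Wishart laws to singular Wishart laws. Step 4 below is akin to volume estimates in Hilbert geometry \cite{Vernicos}.

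\section{The Gamma family}\label{sec:gamma}

The core of the classification is the case without lines.

\begin{lem}\label{lem:gamma}
A biregular exact potential with $t_0=0$ whose domain contains no line is equivalent to $-\sum_{j=1}^d\alpha_j\ln\beta_j$ with all $\alpha_j>0$.
\end{lem}
\begin{IEEEproof}
Fix $x_0\in M$. By (\ref{eq:mgf}) there is a L\'evy process $Y$ such that $Y_t/t$ has law $Q_{t,x_0}$. Let $N$ be its L\'evy measure.

\emph{Step 1: $\Theta$ is a cone.} There are $d$ independent linear forms that are bounded below on $\Theta$. A real L\'evy process that is bounded below at time 1 is a subordinator plus a drift \cite[Thm.~24.7]{Sato}. So $Y$ is a drift plus the absolutely convergent sum of its jumps. We translate $\Theta$ to make the drift zero. The support $\bar\Theta$ of $Y_1$ is then the closure of the set of finite sums of points in $\supp N$, including $0$. Being convex, it is the closed convex cone generated by $\supp N$.

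\emph{Step 2: the L\'evy measure.} Now $J=c\varphi_\Theta$ is homogeneous of degree $-d$. By (\ref{eq:compare}), $A''(s\theta)=O(s^{-2})$ locally uniformly in $\theta$. Hence $\nabla A(s\theta)$ has a limit for $s\to\infty$ that does not depend on $\theta$. We make the limit zero by subtracting a linear function from $A$, which translates $M$ and $x_0$ and leaves $Y$ unchanged. Since $\theta\cdot B''(\theta)\theta=d$, the second derivative of $s\mapsto A(s\theta)$ lies in $[0,K/s^2]$ with $K$ independent of $\theta$. Two integrations give
\begin{equation}\label{eq:slow}
|A(s\theta)-A(\theta)|\le K|\ln s|,\qquad s>0,\ \theta\in\Theta .
\end{equation}
The density of $Y_t$ is
\begin{equation}\label{eq:density}
C_t^{-1}e^{-tD(y/t,x_0)}J(y).
\end{equation}
After multiplication by $e^{-x_0\cdot y}$, the law of $Y_t$ is thus proportional to $e^{-tA(y/t)}J(y)\dd y$. The measure $J\dd y$ is dilation invariant. By (\ref{eq:slow}), a fixed dilation changes $e^{-tA(y/t)}$ by a factor that tends uniformly to 1 for $t\to0$. The law of $Y_t$ divided by $t$ converges vaguely to $N$ on $\R^d\setminus\{0\}$ \cite[Cor.~8.9]{Sato}. Hence $e^{-x_0\cdot y}N(\mathrm dy)$ is dilation invariant. In polar coordinates it equals $U(\mathrm d\omega)\dd r/r$ for a finite measure $U$ on the unit sphere.

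For $x\in M$ the exponential moment (\ref{eq:mgf}) is finite, so $x\cdot\omega<0$ for $U$-almost all $\omega$ \cite[Thm.~25.17]{Sato}. Hence $M$ lies in the interior of the polar cone of $\bar\Theta$. The L\'evy--Khintchine formula and Frullani's integral give
\begin{equation}\label{eq:thorin}
A^*(x)=\mathrm{const}-\int\ln(-x\cdot\omega)\,U(\mathrm d\omega).
\end{equation}
The right side is continuous on the interior of the polar cone, while $A^*$ tends to infinity at $\partial M$. So $M$ is this whole interior. It follows that $A$ does not increase in directions from $\bar\Theta$, and that $A(s\theta)=A(\theta)-a\ln s$, where $a$ is the mass of $U$.

\emph{Step 3: the cone is polyhedral.} Let $\partial$ denote differentiation along a unit vector $\omega_0\in\bar\Theta$. Then $-\partial B$ and $\partial^2B$ are the mean and variance of $-\omega_0\cdot y$ under the density $e^{\theta\cdot y}/\varphi_\Theta(\theta)$ on the polar cone. This variable is non-negative and log-concave, so its variance is at most its squared mean. Euler's identity gives $0\le-\partial B(\theta+s\omega_0)\le d/s$. Using $\partial A\le0$ and the constant $K$ of (\ref{eq:compare}), we get
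\[
-\partial A(\theta)\ge\int_0^\infty\partial^2A(\theta+s\omega_0)\dd s\ge-K^{-1}\partial B(\theta).
\]
Hence $\partial^2A\le K(\partial B)^2\le K^3(\partial A)^2$. At $x=\nabla A(\theta)$ the Hesse matrices of $A$ and $A^*$ are inverse to each other. The Cauchy--Schwarz inequality and (\ref{eq:thorin}) therefore give
\[
(x_0\cdot\omega_0)^2\le K^3(x\cdot\omega_0)^2\int\frac{(x_0\cdot\omega)^2}{(x\cdot\omega)^2}\,U(\mathrm d\omega).
\]
Let $\omega_0$ span a ray of $\bar\Theta$ that is exposed by $x_1\in\bar M$. Put $x=x_1+\epsilon x_0$ and let $\epsilon\downarrow0$. Dominated convergence gives $U(\{\omega_0\})\ge K^{-3}$. So there are only finitely many exposed rays. By Straszewicz's theorem \cite[Thm.~18.6]{Rockafellar} they are dense among the extreme rays, and the cone is polyhedral.

\emph{Step 4: $C_t\ge ct^{-d}$ for $t\le1$.} Choose faces $F_0\subset\dots\subset F_d=\bar\Theta$ with $\dim F_j=j$. Take $v_j$ in the relative interior of $F_j$, and a linear form $\ell_j\ge0$ on $\bar\Theta$ that vanishes there exactly on $F_{j-1}$. The matrix $(\ell_j(v_i))_{i,j=1}^d$ is triangular with positive diagonal. The polar cone contains the cone spanned by the $-\ell_j$, so $J\ge c/\prod_j\ell_j$. Consider the points
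\[
\theta=\sum_js_jv_j,\qquad1\ge s_1\ge\dots\ge s_d\ge e^{-1/t}.
\]
They form a bounded set on which $\ell_j(\theta)\le Ks_j$ and $A(\theta)\le A(s_dv_d)\le A(v_d)+a/t$. Thus $tD(\theta,x_0)\le K$ on this set, and
\[
C_t\ge c\int\prod_j\frac{\mathrm ds_j}{s_j}=\frac{c}{d!}\,t^{-d}.
\]

\emph{Step 5: counting jumps.} By (\ref{eq:density}) and Step 4, $\Pr(Y_t\in W)=O(t^d)$ for every compact $W\subset\Theta$. Suppose that the sum of $l<d$ non-zero points of $\supp N$ lies in $\Theta$, and let $W$ be a compact neighborhood of the sum. Fix $\delta>0$ below the norms of these points. With probability at least $ct^l$ there are exactly $l$ jumps larger than $\delta$ before time $t$, one near each point. The sum of the other jumps is independent of these and tends to 0 in probability. So $\Pr(Y_t\in W)\ge c't^l$ for small $t$, which is a contradiction.

Take $d$ linearly independent points of $\supp U$. They span an open simplicial cone in $\Theta$, and we have just seen that its boundary misses $\Theta$. Since $\Theta$ is connected, it equals this cone. This holds for every basis chosen from $\supp U$, so $\supp U$ has exactly $d$ points. Conjugating (\ref{eq:thorin}) proves the lemma.
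\end{IEEEproof}

\section{The Gamma-Gaussian family}\label{sec:gg}

\begin{IEEEproof}[End of the proof of Theorem~\ref{thm:main}]
Assume (d). If $p=0$, then (\ref{eq:quad}) is already equivalent to (\ref{eq:normal}). Otherwise Lemma~\ref{lem:gamma} applies to every $A_z$ from Theorem~\ref{thm:prior}. We may take $\Theta_0=(0,\infty)^p$. The coordinates of an orthant are unique up to order and scale, so $A_z$ equals $-\sum_j\alpha_j(z)\ln\beta_j$ plus an affine function of $\beta$.

Since $A_z$ is polynomial in $z$, so are the $\alpha_j(z)$. Their product is a positive constant, because $\det A_z''$ does not depend on $z$. Hence each $\alpha_j$ is constant, and $\mu$ and $L$ are affine. Replace $b$ by $b-\mu(\beta)$. The affine function $L(\beta)=L_0+\sum_j\beta_jL_j$ is positive definite on the orthant exactly under the conditions in (e).

Conversely, let $A$ be given by (\ref{eq:normal}). It is closed and analytic on its domain, and the Schur complement of $L^{-1}$ in $A''$ is diagonal with entries $\alpha_j/\beta_j^2$. So $A$ is a potential, and $J$ is proportional to $\det L^{-1/2}/\prod_j\beta_j$. Put
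\[
g_j=-y_j-\tfrac12z\cdot L_jz,\qquad\phi(u)=u-1-\ln u .
\]
Then $A^*$ is finite exactly when all $g_j>0$, and (\ref{eq:split}) becomes
\begin{equation}\label{eq:div}
D=\sum_j\alpha_j\phi\Bigl(\frac{\beta_jg_j}{\alpha_j}\Bigr)+\frac12(b-Lz)\cdot L^{-1}(b-Lz).
\end{equation}
Integration of $e^{-tD}J$ over $b$ removes the factor $\det L^{-1/2}$. Rescaling each $\beta_j$ then removes $g_j$. So $A$ is biregular and exact.
\end{IEEEproof}

Under $Q_{n,x}$ the $\beta_j$ are independent Gamma variables with shape $n\alpha_j$ and rate $ng_j$. Given $\beta$, the vector $b$ is Gaussian with mean $L(\beta)z$ and covariance $L(\beta)/n$.

We next determine when (\ref{eq:normal}) is a cumulant generating function. With $\Psi_n(\beta)=\det L(\beta)^{1/2}\prod_j\beta_j^{-n\alpha_j}$ we have
\begin{equation}\label{eq:mix}
e^{nA}=\Bigl(\frac n\tau\Bigr)^{k/2}\Psi_n(\beta)\int e^{n(b\cdot z-z\cdot L(\beta)z/2)}\dd z .
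\end{equation}
By uniqueness of the Laplace transform in $b$, a measure $\lambda$ exists if and only if $\Psi_1$ is the Laplace transform of a positive measure in the variable $g$. This holds whenever $\alpha_j\ge\operatorname{rank}L_j$ for $j=1,\dots,p$. Indeed, $\det L^{-1/2}$ is a Laplace transform by Gaussian integration. By the Cauchy--Binet formula, $\det L\cdot\prod_j\beta_j^{-\alpha_j}$ is a positive combination of monomials with non-positive exponents. So every choice of matrices in (e) occurs. The case $p=k=1$, $L=\beta_1$, $\alpha_1=1/2$ is the Gaussian family with unknown mean and variance.

We turn to the frequentist approach. In an exact family we say that \emph{credibility equals confidence} at sample size $n$ if
\[
Q_{n,x}\{D(\cdot,x)\le r\}=P_\theta\{D(\theta,\bar X)\le r\}
\]
for all $r$, $x$ and $\theta$. Agreement of credible regions and confidence regions was observed in \cite{Harremoes} for the Gaussian location family and the Gamma family. The following converse does not assume biregularity.

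\begin{thm}\label{thm:freq}
For a regular family with polyhedral parameter space the following conditions are equivalent:
\begin{enumerate}
\item[(i)] CNML is Bayesian, and credibility equals confidence at infinitely many sample sizes.
\item[(ii)] The family is an affine image of a product of Gaussian location families and Gamma families.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Assume (i). Suppose that a supporting hyperplane $H=\{v\cdot x=h\}$ with outer normal $v$ has positive mass. For $s\to\infty$, the function $A(\theta+sv)-sh$ decreases to the cumulant generating function $A_H(\theta)$ of $\lambda|_H$, and $P_{\theta+sv}\to P_\theta(\cdot\mid H)$ in total variation. For $x\in H$,
\[
D(\theta+sv,x)\to A_H(\theta)-\theta\cdot x+\sup_{\theta'\in\Theta}(\theta'\cdot x-A_H(\theta')).
\]
So the common law of $2nD$ is the law of the likelihood ratio statistic in the conditioned family, which has some dimension $d'<d$. By Wilks' theorem this law tends to $\chi^2_{d'}$. By Laplace's method the posterior law of $2nD$ tends to $\chi^2_d$. This contradiction and Remark~\ref{rem:bi} show that the family is biregular. By Theorem~\ref{thm:main} we may assume (\ref{eq:normal}).

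Fix one of the sample sizes. Compute $z$ and $g$ from the sample average and put $G_j=n\beta_jg_j$. By (\ref{eq:mix}), $z$ and $g$ are independent under $P_\theta$, the last term in (\ref{eq:div}) has law $\chi_k^2/(2n)$, and
\begin{equation}\label{eq:G}
E_\theta e^{-s\cdot G}=\frac{\Psi_n((1+s_1)\beta_1,\dots,(1+s_p)\beta_p)}{\Psi_n(\beta)}.
\end{equation}
Under the posterior, the last term has the same law and is independent of $G$, and the $G_j$ are independent standard Gamma variables with shapes $n\alpha_j$. So the posterior mean of $e^{uD}$ is finite for all $u<n$.

If $L$ is not constant, then neither is the polynomial $\det L$. Put $\beta_j=R^{w_j}$ with generic weights $w_j>0$ and let $R\to\infty$. A single monomial $\prod_j\beta_j^{\nu_j}$ with $\nu\ne0$ then dominates $\det L$. By (\ref{eq:G}), the $G_j$ converge to independent Gamma variables with shapes $n\alpha_j-\nu_j/2\ge0$. No shape is zero, since the law of $D$ is fixed. For the limit, the mean of $e^{uD}$ is infinite when $u\ge n-\nu_j/(2\alpha_j)$. This contradicts the previous paragraph. So $L$ is constant, which is (ii).

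Conversely, if $L$ is constant, then (\ref{eq:G}) shows that the sampling law and the posterior law of (\ref{eq:div}) agree for every $n$.
\end{IEEEproof}

\section{A family on the solid hyperboloid}

We end with an example where the parameter space is curved. On the cone $\Lambda=\{\theta\in\R^3\mid\theta_1>(\theta_2^2+\theta_3^2)^{1/2}\}$ put $\sigma(\theta)=(\theta_1^2-\theta_2^2-\theta_3^2)^{1/2}$. For $\alpha>1$ let
\[
A(\theta)=-\alpha\ln(\sigma(\theta)-1),\qquad\Theta=\{\theta\in\Lambda\mid\sigma(\theta)>1\}.
\]
Hyperbolic polar coordinates give the formula that also normalizes the hyperboloid distribution \cite{Jensen}:
\begin{equation}\label{eq:hyp}
\int_\Lambda e^{-\theta\cdot y}f(\sigma(y))\dd y=\frac{\tau}{\sigma(\theta)}\int_0^\infty e^{-\sigma(\theta)r}f(r)\,r\dd r .
\end{equation}
With $f(r)=r^{s-3}$ it shows that $\sigma^{-s}$ is the Laplace transform of a density for $s>1$. The function $e^A$ is a series in the powers $\sigma^{-\alpha-j}$ with positive coefficients. So $A$ belongs to a regular family with a density on $-\Lambda$.

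Up to a constant, $A^*(-y)=-\sigma(y)-\alpha\ln\sigma(y)$. Evaluating $A''$ at $(\sigma,0,0)$ and using Lorentz invariance gives
\[
J=\alpha^{3/2}\sigma^{-1}(\sigma-1)^{-2}.
\]
Formula (\ref{eq:hyp}) at $t\theta$ with $f(r)=e^{tr}r^{t\alpha}$ now yields (\ref{eq:dual}). Hence CNML is Bayesian. With $f(r)=e^r$ it gives $\varphi_\Theta=\tau\sigma^{-1}(\sigma-1)^{-2}$, in accordance with Theorem~\ref{thm:prior}. Here $t_0=1/\alpha$, so the family is not Gamma-Gaussian.

Thus the polyhedral hypothesis cannot be removed from the classification. Neither can biregularity. The Poisson-exponential family of \cite{Bartlett,Harremoes} has an atom at the boundary and is exact on a half-line. Its Jeffreys prior is proportional to $\beta^{-3/2}$, whereas $\varphi_\Theta=1/\beta$. We have not classified the exact families with mass on a supporting hyperplane. For biregular families with a curved parameter space, Theorem~\ref{thm:prior} gives the prior but not a complete list.

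\begin{thebibliography}{99}
\bibitem{BN} O. E. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{BB83} O. E. Barndorff-Nielsen and P. Bl{\ae}sild, ``Reproductive exponential families,'' \emph{Ann. Statist.}, vol. 11, 1983.
\bibitem{BB88} O. E. Barndorff-Nielsen and P. Bl{\ae}sild, ``Combination of reproductive models,'' \emph{Ann. Statist.}, vol. 16, pp. 323--341, 1988.
\bibitem{Bartlett} P. Bartlett, P. Gr\"unwald, P. Harremo\"es, F. Hedayati and W. Kot{\l}owski, ``Horizon-independent optimal prediction with log-loss in exponential families,'' \emph{Proc. COLT}, 2013, arXiv:1305.4324.
\bibitem{BJ} P. Bl{\ae}sild and J. L. Jensen, ``Saddlepoint formulas for reproductive exponential models,'' \emph{Scand. J. Statist.}, vol. 12, 1985.
\bibitem{Daniels} H. E. Daniels, ``Exact saddlepoint approximations,'' \emph{Biometrika}, vol. 67, 1980.
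\bibitem{EKP} P. Etingof, D. Kazhdan and A. Polishchuk, ``When is the Fourier transform of an elementary function elementary?'' \emph{Selecta Math.}, vol. 8, 2002.
\bibitem{Grunwald} P. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT Press, 2007.
\bibitem{Harremoes} P. Harremo\"es, ``Statistical inference and exact saddle point approximations,'' 2018, arXiv:1805.02234.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{Jensen} J. L. Jensen, ``On the hyperboloid distribution,'' \emph{Scand. J. Statist.}, vol. 8, 1981.
\bibitem{Klartag} B. Klartag, ``Isotropic constants and Mahler volumes,'' \emph{Adv. Math.}, vol. 330, 2018.
\bibitem{Letac} G. Letac, ``Duality for real and multivariate exponential families,'' 2021, arXiv:2104.05510.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
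\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Rissanen} J. Rissanen and T. Roos, ``Conditional NML universal models,'' \emph{Proc. Information Theory and Applications Workshop}, 2007.
\bibitem{Rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press, 1999.
\bibitem{Vernicos} C. Vernicos, ``Asymptotic volume in Hilbert geometries,'' \emph{Indiana Univ. Math. J.}, vol. 62, 2013.
\bibitem{Vinberg} E. B. Vinberg, ``The theory of convex homogeneous cones,'' \emph{Trans. Moscow Math. Soc.}, vol. 12, 1963.
\bibitem{Widder} D. V. Widder, \emph{The Laplace Transform}. Princeton Univ. Press, 1941.
\end{thebibliography}

\end{document}
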